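\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{informal}{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{\mathbf{sr}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Marginals from One Random Projection\\ with Applications to Sparse Learning}
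\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to compress a dataset in $\R^d$ is to multiply every point by the same random $m\times d$ matrix. When the features are weakly correlated and have comparable variances, this destroys each individual point unless $m$ is of order $d$, and the known guarantees for learning from such data need $m$ of that order too. We show that the low-dimensional marginals of the data \emph{distribution} survive down to $m\approx\sqrt d$, and no further. For any subgaussian distribution, the mean of any Lipschitz function of a few linear features and a label can be estimated to accuracy $\eps$, with probability $1-\beta$, from one Gaussian projection to $O(\eps^{-2}\sqrt{d\log(1/\beta)})$ dimensions. The projection is drawn without knowing which features will matter. We prove a matching lower bound for every random matrix and every estimator, extend both bounds to any stable rank, and determine the sample size up to a constant in the exponent. We give two applications. The first is the minimax rate of sparse linear regression with compressed features, which is attained by a convex program. The second is that $k$-sparse linear predictors can be learned, for any Lipschitz loss and with no model for the labels, from an optimal number $\Theta(\sqrt{dk\log(ed/k)})$ of projected features.
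\end{abstract}

\section{Introduction}
Suppose that $n$ devices hold labelled points $(x_1,y_1),\dots,(x_n,y_n)$ with $x_i\in\R^d$. A server publishes one random matrix $\Phi\in\R^{m\times d}$ and receives
\begin{equation}\label{eq:model}
(\Phi x_1,y_1),\dots,(\Phi x_n,y_n).
\end{equation}
Later it wants to learn something about the original features, such as a sparse vector $\theta$ for which $\ip{\theta}{x}$ predicts $y$. Kasiviswanathan and Rudelson~\cite{KR} posed this problem for sparse linear regression. For a design $X$ with rows $x_i^\top$, they showed that a stable rank condition on $X$ gives a restricted eigenvalue (RE) bound for $X\Phi^\top\Phi$. They deduced that the Lasso, run on that matrix, has prediction error $O(k^{3/2}\|X\|_F^2/nm)$ plus a noise term, where $k$ is the sparsity.

For features of unit variance this bound is $O(k^{3/2}d/m)$, which is not small for any $m\le d$. The same ratio $d/m$ appears throughout the literature on compressed features, for a simple reason. The Johnson--Lindenstrauss lemma~\cite{JL} recovers a linear feature $\ip ux$ from $\Phi x$ with error about $\|x\|/\sqrt m\approx\sqrt{d/m}$, while the feature itself has size about $1$.

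Learning, however, needs averages over the data and not individual points. We therefore ask: how small can $m$ be if the server only has to recover the joint \emph{distribution} of the label and a few linear features, named after $\Phi$ has been fixed? We determine the answer up to a constant factor.

\begin{informal}[See Theorems~\ref{thm:main} and~\ref{thm:lower}]
Let $x$ be subgaussian with an unknown variance proxy $\Sigma$ of norm $1$ and stable rank at most $\rho$. The server must estimate $\E f(\ip ux,y)$ from \eqref{eq:model} to accuracy $\eps$ with probability $1-\beta$, for a unit vector $u$ and a $1$-Lipschitz function $f$ that do not depend on $\Phi$. The smallest dimension for which this is possible, over all distributions of $\Phi$, all estimators and all sample sizes, is
\[
m=\Theta\left(\min\left\{d,\ \frac{\sqrt{\rho\log(1/\beta)}+\log(1/\beta)}{\eps^2}\right\}\right).
\]
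\end{informal}

The stable rank never exceeds $d$. So, at fixed accuracy and confidence, about $\sqrt d$ dimensions suffice for every subgaussian distribution. The difficulty is that the error made on each point is far larger than the signal, and all these errors come from the same matrix, so more data does not average them out. We decode into complex numbers, which makes every polynomial of the decoded feature unbiased. We then show that the effect of sharing the matrix is governed by the inner product $\ip{x}{x'}$ of two independent points. This is of order $\|\Sigma\|_F$, whereas $\ip xx$ is typically of order $\tr\Sigma$.

\head{Some Key Features of this Result.} The data need not be sparse, of low rank, or from a parametric family, and the dependence among the coordinates and the label is arbitrary. One compressed dataset answers $N$ questions at once if $\beta$ is replaced by $\beta/N$. For a point mass we have $\rho=1$, and the theorem returns the Johnson--Lindenstrauss bound $\eps^{-2}\log(1/\beta)$ for one inner product. Compression has a price in samples: for $\rho=d$, the necessary and sufficient number is $\log(1/\beta)\,(d/m)^{\Theta(1/\eps^2)}$, which is polynomial at any fixed accuracy.

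\head{Applications to Sparse Learning.} Write $s=k\log(ed/k)$. In this summary we suppress the failure probability and the RE parameter.
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Sparse linear regression with compressed features.} We solve the problem of~\cite{KR} in its original fixed design form $y=X\theta^\star+w$, with noise level $\sigma$ and $\|\theta^\star\|\le 1$. Over normalized RE designs of stable rank at least $\rho$, the minimax $\ell_2$-error is of order
\[
\min\left\{1,\ \frac dm\sqrt{\frac s\rho}+\sigma\sqrt{\frac{sd}{mn}}\right\}
\]
(Theorems~\ref{thm:reg} and~\ref{thm:reglower}). The first term remains without noise and for arbitrarily large $n$. Thus the stable rank determines how far a design can be compressed: to about $d\sqrt{s/\rho}$ columns.
\item[\textbf{(2)}] \textbf{Sparse learning with any Lipschitz loss.} For the logistic, hinge, absolute or any other Lipschitz loss, and arbitrary labels, $m=O(\sqrt{ds})$ suffices to find a $k$-sparse predictor with any fixed small excess risk. This order is necessary (Proposition~\ref{prop:erm}).
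\end{enumerate}

\subsection{Related Work}
\noindent\textbf{Learning from Compressed Features.} Let $H=X^\top X/n$. The analyses of compressed least squares in~\cite{MM,Kaban} have a bias term of order $\|\theta^\star\|^2\tr(H)/m$. Slawski~\cite{Slawski} improved this for decaying spectra, and noted that for a flat spectrum the method loses a fraction $1-m/d$ of the signal. Dual recovery methods~\cite{Zhang,LP} need $m$ to exceed the rank or an effective dimension. For a well-conditioned design, none of these results allows $m=o(d)$.

Three other kinds of compression are different from~\eqref{eq:model}. One reduces the number of rows of $X$~\cite{Mai}. Another averages nonlinear features of the uncompressed points~\cite{GBKT}. The third gives each point its own projection~\cite{AKS}, in which case even $m=1$ identifies the distribution, by the Cram\'er--Wold theorem.

\head{Projections of Distributions.} Sudakov~\cite{Sudakov} and Diaconis and Freedman~\cite{DF} showed that typical projections of fixed dimension are nearly Gaussian, and so forget the distribution. Reeves~\cite{Reeves} gave bounds in terms of $\ip{x}{x'}$. Our result goes in the opposite direction, but it borrows from this literature the use of independent copies of $x$. A single random projection is known to separate two \emph{fixed} distributions under moment conditions~\cite{CFR}; that statement provides no way to recover a marginal.

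The closest result we know is that of Swartworth and Woodruff~\cite{SW}. They recover the eigenvalues of a symmetric matrix $H$ from $\Phi H\Phi^\top$, with error proportional to $\|H\|_F$, by subtracting a trace term. Our first application uses their correction, and our main theorem can be seen as carrying such a correction from second moments to all Lipschitz statistics.

\head{Techniques.} Cancelling Gaussian measurement error with imaginary noise comes from the work of Stefanski and coauthors~\cite{Stef,NS}, where the errors are independent across observations. Polynomial approximation, with moment matching as its dual, is a standard approach to nonsmooth functionals~\cite{CL}, and hiding a moment-matched distribution in one direction is as in~\cite{DKS}. Gaussian ensembles are standard hard instances for sketches~\cite{LNW}. Corrected Gram matrices are used for noisy and missing covariates in~\cite{LW,WWBS}. The latter paper also finds a quadratic price for an unknown covariance, and proves a lower bound for one coordinate by perturbing the covariance and the regression vector together.

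\subsection{Preliminaries}
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sr(M)=\|M\|_F^2/\|M\|^2$ for the stable rank. For complex matrices, $M^\top$ is the transpose and $M^*$ is the conjugate transpose. The letter $\alpha$ denotes a multi-index, and $C,c$ denote positive absolute constants that may change between occurrences. The matrix $\Psi\in\R^{m\times d}$ always has independent $N(0,1)$ entries and is independent of the data. A \emph{scheme} is a random matrix $\Phi\in\R^{m\times d}$ with any distribution, independent of the data, together with a possibly randomized estimator that knows $\Phi$. Appendix~\ref{app:facts} states the standard facts (F1)--(F5) that we use.

\begin{definition}[Subgaussian Distributions]
For $\Sigma\succeq0$, a random vector $x\in\R^d$ is \emph{$\Sigma$-subgaussian} if
\begin{equation}\label{eq:sg}
\E e^{\ip vx}\le 2e^{v^\top\Sigma v/2}\qquad\text{for all }v\in\R^d .
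\end{equation}
For $1\le\rho\le d$, let $\PP_\rho$ be the class of laws $\mu$ of pairs $(x,y)$ such that \eqref{eq:sg} holds for some $\Sigma$ with $\|\Sigma\|\le1$ and $\|\Sigma\|_F^2\le\rho$. The label $y$ lies in any measurable space, and may be absent.
\end{definition}
The vector $x$ need not be centered. For example, a fixed unit vector $x$ is $xx^\top$-subgaussian.

\section{Marginals from One Random Projection}
We access a marginal through the means of Lipschitz functions.

\begin{definition}[Query]
An \emph{$r$-dimensional query} is a matrix $U\in\R^{d\times r}$ with orthonormal columns, together with a real measurable function $f(t,y)$ that is $1$-Lipschitz in $t\in\R^r$ and satisfies $\E f(0,y)^2\le1$. Its \emph{value} is $\E_\mu f(U^\top x,y)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\eps,\beta\in(0,1/2]$, and let $q\ge\log(4/\beta)$ be an integer. Let $(x_i,y_i)_{i\le n}$ be independent samples from $\mu\in\PP_\rho$, with variance proxy $\Sigma$. Assume that
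\begin{equation}\label{eq:cond}
m\ge\frac{Cr^4}{\eps^2}\big(\sqrt{\rho q}+q\big)
\qquad\text{and}\qquad
n\ge q\Big(2+\frac{\tr\Sigma}{m}\Big)^{Cr^2/\eps^2}.
\end{equation}
Then the value of any fixed $r$-dimensional query can be estimated from $\Psi$ and $(\Psi x_i,y_i)_{i\le n}$ with error at most $\eps$, with probability at least $1-\beta$. The estimator does not use $\Sigma$.
\end{theorem}

Both conditions in \eqref{eq:cond} are needed, even for queries about a single coordinate.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/100$ and $\beta\le1/16$. Suppose that, for every $\mu\in\PP_\rho$ and every one-dimensional query, a scheme has error at most $\eps$ with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] Even if the estimator is given the exact law of $(\Phi x,y)$ for the realized $\Phi$,
\[
m\ge c\min\Big\{d,\ \eps^{-2}\big(\sqrt{\rho\log(1/\beta)}+\log(1/\beta)\big)\Big\}.
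\]
\item[(b)] If $\rho=d$, $m\le d/4$, and the estimator is given $n$ compressed samples, then
\[
n\ge\tfrac14\log(1/\beta)\,(d/2m)^{1/(1000\eps^2)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $m=d$ the matrix $\Psi$ is invertible and nothing is lost. Hence the two theorems determine the optimal dimension for every fixed $r$. We do not claim that the dependence on $r$ is optimal. The subgaussian hypothesis cannot be weakened to a bound on second moments; see Appendix~\ref{app:cov}.
\end{remark}

Whole marginals can be recovered in the Wasserstein distance $W_1$.

\begin{corollary}
Let $u_1,\dots,u_N$ be fixed unit vectors. Suppose that \eqref{eq:cond} holds with $r=1$ and an integer $q\ge\log(4N/\beta)+C\eps^{-1}\sqrt{\log(1/\eps)}$. Then, with probability at least $1-\beta$, the laws of all the variables $\ip{u_l}{x}$ can be estimated with $W_1$-error at most $C\eps$.
\end{corollary}
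\begin{proof}
Choose a multiple $R=O(\sqrt{\log(1/\eps)})$ of $\eps$ such that $\E(|t|-R)_+\le\eps$ for every $1$-subgaussian $t\in\R$. Let $\mathcal F$ consist of the continuous functions that vanish at $0$, have slope $\pm1$ on each cell of the grid $\eps\mathbb Z$ in $[-R,R]$, and have slope $0$ elsewhere. Then $|\mathcal F|=2^{2R/\eps}$. Every $1$-Lipschitz function vanishing at $0$ is pointwise within $2\eps+(|t|-R)_+$ of a member of $\mathcal F$. By a union bound, all queries $(u_l,f)$ with $f\in\mathcal F$ are answered to within $\eps$. For each $l$, output any $1$-subgaussian law that matches the answers to within $\eps$. The true law is such a law, so Kantorovich duality bounds the error by $8\eps$.
\end{proof}

\head{Idea of the Proof of Theorem~\ref{thm:main}.} Take $r=1$, $U=u$ and $a=\Psi u$. The natural estimate of $\ip ux$ is $\ip{a}{\Psi x}/\|a\|^2$, and its error is a Gaussian linear function of $x$. Choose $b\perp a$ with $\|b\|=\|a\|$. Then $\ip{b}{\Psi x}/\|a\|^2$ is an independent copy of this error, and the server can compute it. Adding it as an imaginary part gives $\ip ux+\zeta^\top x$, where $\zeta$ is a complex Gaussian vector whose law is invariant under multiplication by $e^{\ii t}$. All positive powers of $\zeta^\top x$ therefore have mean zero over $\Psi$.

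The server cannot average over $\Psi$, since it has only one. It averages over $x$ instead. We show that, for a typical $\zeta$, the function $z\mapsto\E_\mu[\phi(x,y)e^{z\zeta^\top x}]$ is of size $O(\|\phi\|_{L_2})$ on a circle of radius about $\sqrt{m/\|\Sigma\|_F}$. By Cauchy's formula, all its Taylor coefficients after the constant one are small. These coefficients are exactly the error terms that arise when a polynomial is evaluated at the decoded feature. It remains to approximate $f$ by a polynomial whose derivatives grow slowly.

\subsection{Proof of Theorem~\ref{thm:main}}
Section~\ref{sec:moment} contains the main moment bound. Section~\ref{sec:poly} defines the decoder and treats polynomials, and Section~\ref{sec:finish} passes to Lipschitz functions. Throughout, we write
\[
\Lambda=\sqrt{\rho q}+q,\qquad Q=I_d-UU^\top,\qquad \|h\|_\mu=\big(\E_\mu h(U^\top x,y)^2\big)^{1/2}.
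\]

\subsubsection{The Laplace Transform at a Complex Gaussian Point}\label{sec:moment}
\begin{lemma}\label{lem:key}
Let $\mu\in\PP_\rho$, let $\phi\in L_2(\mu)$ be real, and put $F(\zeta)=\E_\mu[\phi(x,y)e^{\zeta^\top x}]$ for $\zeta\in\CC^d$. Let $g,g'$ be independent standard Gaussian vectors in $\R^d$. If $\tau^2\le1/(8\Lambda)$, then
\[
\Big(\E\big|F\big(\tau Q(g+\ii g')\big)\big|^{2q}\Big)^{1/2q}\le2\|\phi\|_{L_2(\mu)} .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sg}, $F$ is entire. Assume that $\|\phi\|_{L_2}=1$, and take $2q$ independent copies of $(x,y)$. Let $S$ be the sum of the first $q$ vectors, $S'$ the sum of the other $q$, and $\Pi$ the product of the $2q$ values of $\phi$. Writing $|F|^{2q}=F^q\bar F^q$ gives
\[
\big|F(\tau Q(g+\ii g'))\big|^{2q}=\E_{\mu^{\otimes2q}}\Big[\Pi\,\exp\big(\tau g^\top Q(S+S')+\ii\tau g'^\top Q(S-S')\big)\Big].
\]
By Cauchy--Schwarz and \eqref{eq:sg}, the absolute value of the integrand has $\mu^{\otimes 2q}$-mean at most $2^qe^{2q\tau^2\|g\|^2}$. This is integrable because $2q\tau^2\le1/4$, so we may integrate over $g,g'$ first. The squared lengths cancel in the resulting exponent:
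\[
\frac{\tau^2}2\|Q(S+S')\|^2-\frac{\tau^2}2\|Q(S-S')\|^2=2\tau^2S^\top QS'.
\]
Since $\E\Pi^2=1$, we obtain
\begin{equation}\label{eq:replica}
\E|F|^{2q}=\E\big[\Pi\,e^{2\tau^2S^\top QS'}\big]\le\big(\E e^{4\tau^2S^\top QS'}\big)^{1/2}.
\end{equation}
Both sums satisfy $\E e^{\ip vS}\le2^qe^{qv^\top\Sigma v/2}$. We apply this to $S$, linearize the square with a standard Gaussian vector $g$, and then apply it to $S'$:
\[
\E e^{4\tau^2S^\top QS'}\le2^q\,\E e^{8q\tau^4\|\Sigma^{1/2}QS'\|^2}
=2^q\,\E e^{4\sqrt q\,\tau^2g^\top\Sigma^{1/2}QS'}\le4^q\,\E e^{8q^2\tau^4g^\top Mg}.
\]
Here $M=\Sigma^{1/2}Q\Sigma Q\Sigma^{1/2}$ satisfies $0\preceq M\preceq I$ and $\tr M=\|Q\Sigma Q\|_F^2\le\rho$. We have $8q^2\tau^4\le1/8$, and $(1-2t)^{-1/2}\le e^{2t}$ for $0\le t\le1/4$. So the last expectation is at most $e^{16q^2\tau^4\rho}\le e^{q/4}$. Hence \eqref{eq:replica} is at most $(2e^{1/8})^q\le2^{2q}$.
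\end{proof}

\subsubsection{Bounds for a Fixed Polynomial}\label{sec:poly}
Let $A=\Psi U$, which has rank $r$ almost surely. Since $m\ge2r$, we can choose $B\in\R^{m\times r}$, as a measurable function of $A$ alone, with $A^\top B=0$ and $B^\top B=A^\top A$. The decoder is the complex matrix
\[
D=(A+\ii B)(A^\top A)^{-1}.
\]
It satisfies
\begin{equation}\label{eq:D}
D^\top A=I_r,\qquad D^\top D=0,\qquad D^*D=2(A^\top A)^{-1}.
\end{equation}

\begin{proposition}\label{prop:poly}
Let $h(t,y)$ be a real polynomial in $t$ of bounded degree, with $\|\partial^\alpha h\|_\mu<\infty$ for all $\alpha$. Put $\eta=\sqrt{32r\Lambda/m}$. If $s_{\min}(A)\ge\sqrt m/2$, then
\[
\Big(\E\Big[\big|\E_\mu h(D^\top\Psi x,y)-\E_\mu h(U^\top x,y)\big|^{2q}\ \Big|\ A\Big]\Big)^{1/2q}
\le2\sum_{|\alpha|\ge1}\eta^{|\alpha|}\|\partial^\alpha h\|_\mu .
\]
\end{proposition}
\begin{proof}
Condition on $A$. We have $\Psi=AU^\top+\Psi Q$, and $\Psi Q$ is independent of $A$. By \eqref{eq:D},
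\[
D^\top\Psi x=U^\top x+\Xi x,\qquad\text{where }\Xi=D^\top\Psi Q.
\]
Fix $z\in\CC^r$ and write $Dz=b+\ii b'$ with $b,b'$ real. The identity $(Dz)^\top Dz=0$ says that $b\perp b'$ and $\|b\|=\|b'\|$. Hence $\Xi^\top z=(\Psi Q)^\top(b+\ii b')$ has the law of $\tau Q(g+\ii g')$, with
\[
\tau^2=\|b\|^2=z^*(A^\top A)^{-1}z\le4\|z\|^2/m .
\]
On the torus $|z_1|=\dots=|z_r|=1/\eta$, this is at most $1/(8\Lambda)$.

By Taylor's formula, the difference in the statement is the finite sum
\[
\sum_{|\alpha|\ge1}\frac1{\alpha!}\,\E_\mu\big[\partial^\alpha h(U^\top x,y)\,(\Xi x)^\alpha\big].
\]
Fix $\alpha$, and define $F$ as in Lemma~\ref{lem:key} with $\phi=\partial^\alpha h(U^\top x,y)$. The term indexed by $\alpha$ is the coefficient of $z^\alpha$ in the entire function $z\mapsto F(\Xi^\top z)$. It therefore equals the average of $z^{-\alpha}F(\Xi^\top z)$ over the torus. By Minkowski's inequality and Lemma~\ref{lem:key}, its conditional $L_{2q}$-norm is at most $2\eta^{|\alpha|}\|\partial^\alpha h\|_\mu$. Summing over $\alpha$ completes the proof.
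\end{proof}

\subsubsection{Finishing the Proof of Theorem~\ref{thm:main}: Approximation and Sampling}\label{sec:finish}
\begin{lemma}\label{lem:approx}
Let $(U,f)$ be a query, let $\Omega\ge1$, and put $P=\lceil7r\Omega^2\rceil$. There is a polynomial $h(t,y)$ of degree at most $P$ in $t$, depending only on $f$ and $\Omega$, such that:
\begin{enumerate}
\item[(a)] $\|h-f\|_\mu\le C\sqrt r/\Omega$;
\item[(b)] $\|\partial^\alpha h\|_\mu\le(2\Omega)^{|\alpha|}/\Omega$ for $|\alpha|\ge1$;
\item[(c)] $|h(t,y)|\le|f(0,y)|+C\sqrt r+\kappa^Pe^{\Omega\|t\|_1/\kappa}$ for all $t\in\CC^r$ and $\kappa\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ be the probability density on $\R$ proportional to $(\sin(t/4)/t)^4$. It has a finite second moment, and its Fourier transform is supported in $[-1,1]$. By (F3), $\|K^{(p)}\|_{L_1}\le1$ for all $p$. Let $f_\Omega$ be the convolution of $f$, in $t$, with $\prod_{l\le r}\Omega K(\Omega t_l)$. Placing one derivative on $f$ and the others on the kernel, we get the pointwise bounds
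\begin{equation}\label{eq:band}
|f_\Omega-f|\le C\sqrt r/\Omega,\qquad|\partial^\alpha f_\Omega|\le\Omega^{|\alpha|-1}\quad(|\alpha|\ge1).
\end{equation}
Let $h$ be the Taylor polynomial of $f_\Omega$ of degree $P$ at $t=0$. Its nonconstant part is bounded by $\sum_{p\le P}(\Omega\|t\|_1)^p/p!$, which gives (c).

Let $0\le|\alpha|\le P$ and $j=P+1-|\alpha|$. For real $t$, the Taylor remainder satisfies
\[
|\partial^\alpha(h-f_\Omega)(t,y)|\le\Omega^{|\alpha|-1}\frac{(\Omega\|t\|_1)^j}{j!}\le\Omega^{|\alpha|-1}2^{-j}e^{2\Omega\|t\|_1}.
\]
Summing \eqref{eq:sg} over the $2^r$ sign patterns gives $\E e^{4\Omega\|U^\top x\|_1}\le2^{r+1}e^{8r\Omega^2}\le4^P$. Hence $\|\partial^\alpha(h-f_\Omega)\|_\mu\le(2\Omega)^{|\alpha|-1}$. Together with \eqref{eq:band}, this proves (a) and (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $\Omega=C_0\sqrt r/\eps$, with $C_0\ge6e$ large enough that Lemma~\ref{lem:approx} gives $\|h-f\|_\mu\le\eps/3$. The estimator computes
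\[
V_i=\operatorname{Re}\,h(D^\top\Psi x_i,y_i),
\]
forms $8q$ disjoint blocks of $\lfloor n/8q\rfloor$ indices, and returns the median of the block means.

By (F1) and \eqref{eq:cond}, each of the inequalities
\begin{equation}\label{eq:good}
s_{\min}(A)\ge\sqrt m/2,\qquad\|\Psi\Sigma^{1/2}\|\le\sqrt{\tr\Sigma}+2\sqrt m
\end{equation}
fails with probability at most $e^{-q}$.

We first bound the error due to $\Psi$. Condition \eqref{eq:cond} gives $m\ge512r^3\Omega^2\Lambda$, that is, $2\Omega\eta\le1/(2r)$. By Lemma~\ref{lem:approx}(b), the bound in Proposition~\ref{prop:poly} is at most
\[
\frac2\Omega\big((1-2\Omega\eta)^{-r}-1\big)\le\frac2\Omega .
\]
Markov's inequality shows that, when \eqref{eq:good} holds and outside an event of probability $e^{-2q}$,
\[
\big|\E[V_1\mid\Psi]-\E_\mu h(U^\top x,y)\big|\le2e/\Omega\le\eps/3 .
\]

Next we bound the sampling error. Fix $\Psi$ satisfying \eqref{eq:good}, and put $\kappa=4+2\sqrt{\tr\Sigma/m}$. The real $m\times2r$ matrix $D'=(\operatorname{Re}D\ \ \operatorname{Im}D)$ has norm at most $2/\sqrt m$, so $\|\Sigma^{1/2}\Psi^\top D'\|\le\kappa$. Also $\|D^\top\Psi x\|_1\le\|D'^\top\Psi x\|_1$. Summing \eqref{eq:sg} over the $2^{2r}$ sign patterns gives
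\[
\E_\mu e^{2\Omega\|D^\top\Psi x\|_1/\kappa}\le2^{2r+1}e^{4r\Omega^2}\le4^P .
\]
By Lemma~\ref{lem:approx}(c), $\E[V_1^2\mid\Psi]\le(C\kappa)^{2P}$. Since $P\le Cr^2/\eps^2$, the bound on $n$ in \eqref{eq:cond} and Chebyshev's inequality put each block mean within $\eps/3$ of $\E[V_1\mid\Psi]$ with probability at least $3/4$. By Hoeffding's inequality, the median is this close with probability at least $1-e^{-q}$.

The three errors add up to $\eps$, and the failure probabilities add up to at most $4e^{-q}\le\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We may assume that $m\le d/4$. We may also assume that $\Phi$ has orthonormal rows, because the original observations can be computed from an orthonormal basis of any $m$-dimensional space containing the rows of $\Phi$.

The queries will concern the coordinate $\ip{e_j}{x}$, where $j$ is uniform in $\{1,\dots,d\}$, and there are no labels. Put $a=\Phi e_j$. Since $\E\|a\|^2=m/d$, the event $\|a\|^2\le2m/d$ has probability at least $1/2$. We condition on it, which at most doubles error probabilities.

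In each part we construct two hypotheses, indexed by $\iota\in\{0,1\}$, whose query values differ by more than $2\eps$. The scheme then yields a test. Let $L$ be the likelihood ratio of the observations. If both errors of the test are at most $\gamma\le1/4$, Cauchy--Schwarz gives $(1-\gamma)^2\le\gamma\,\E_0L^2$, and so
\begin{equation}\label{eq:test}
\log\E_0L^2\ge\tfrac12\log(1/\gamma).
\end{equation}
The pair $(\Phi,j)$ has the same law under both hypotheses, so it suffices to bound $\E_0L^2$ for each fixed $(\Phi,j)$.

\begin{proof}[\textbf{Proof of (a)}]
We hide the variance of one coordinate in a random covariance matrix. Rounding down, assume that $\rho$ is an integer, and put $\delta=15\eps\sqrt{d/\rho}$. Let $V\in\R^{d\times\rho}$ have independent columns of the form
\[
\pm\,\iota\delta e_j+(I-e_je_j^\top)g ,
\]
with a uniform sign and a standard Gaussian vector $g$. Let $\mu=N(0,VV^\top/25d)$. The query $|\ip{e_j}x|$ has value $3\sqrt{2/\pi}\,\iota\eps$, and $3\sqrt{2/\pi}>2$.

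By (F1), $\|V\|\le4\sqrt d+\delta\sqrt\rho\le5\sqrt d$ with probability at least $1-e^{-2d}$. In that case $\mu\in\PP_\rho$, since its covariance has norm at most $1$ and rank at most $\rho$. So both errors of the test are at most $2\beta+2e^{-2d}\le\max\{\beta,e^{-2d}\}^{1/2}$, and \eqref{eq:test} gives
\[
\log\E_0L^2\ge\ell:=\tfrac14\min\{\log(1/\beta),2d\}.
\]

The law of $\Phi x$ is determined by $\Phi V$, so we may take $\Phi V$ as the observation. Its columns are independent, with law $\pm\iota\delta a+N(0,I-aa^\top)$. Therefore
\[
\E_0L^2=\cosh^\rho\big(\delta^2a^\top(I-aa^\top)^{-1}a\big),\qquad
a^\top(I-aa^\top)^{-1}a=\frac{\|a\|^2}{1-\|a\|^2}\le\frac{4m}d .
\]
Put $t=900\eps^2m$. Since $\log\cosh u\le\min\{u,u^2\}$ for $u\ge0$, we get $\min\{t,t^2/\rho\}\ge\ell$. Thus $900\eps^2m\ge\max\{\ell,\sqrt{\rho\ell}\}$, which implies (a) for either value of the minimum defining $\ell$.
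\end{proof}

\begin{proof}[\textbf{Proof of (b)}]
Put $\omega=1/(10\eps)\ge10$, $P=\lfloor\omega^2/10\rfloor$ and $\psi(t)=\sin\omega t$. Norms and expectations of functions on $\R$ refer here to $N(0,1)$.

We claim that $\|\psi-p\|_1\ge1/4$ for every polynomial $p$ of degree at most $P$. We may assume that $\|p\|_1\le2$, so that $\|p\|_2\le2\cdot3^P$ by (F4). Also by (F4), the projection of $\psi$ onto these polynomials has squared norm at most
\[
e^{-\omega^2}\sum_{l\le P}\omega^{2l}/l!\le2^Pe^{-\omega^2/2}.
\]
Thus $|\E p\psi|\le2(3\sqrt2)^Pe^{-\omega^2/4}\le2e^{-10}$. Since $\E\psi^2=(1-e^{-2\omega^2})/2$, we get $\|\psi-p\|_1\ge\E(\psi-p)\psi\ge1/4$.

By the Hahn--Banach theorem, there is a function $\phi$ with $|\phi|\le1$ that is orthogonal to all polynomials of degree at most $P$ and has $\E\phi\psi\ge1/4$. Let $\mu_\iota$ have density $1+\iota\phi(\ip{e_j}x)$ with respect to $N(0,I_d)$. The density is at most $2$, so $\mu_\iota\in\PP_d$. The values of the query $\psi(\ip{e_j}x)/\omega$ under the two laws differ by at least $1/(4\omega)>2\eps$.

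For one compressed sample, the likelihood ratio is $1+\E_0[\phi(\ip{e_j}x)\mid\Phi x]$. By (F4), this conditional expectation multiplies the $l$th Hermite coefficient of $\phi$ by $\|a\|^l$. So, for $n$ samples,
\[
\log\E_0L^2\le n\|a\|^{2(P+1)}\le n(2m/d)^{1/(1000\eps^2)}.
\]
Now apply \eqref{eq:test} with $\gamma=\sqrt\beta\ge2\beta$.
\end{proof}

\section{Applications to Sparse Learning}
Let $k\le d/2$ and $s=k\log(ed/k)$. Let $\Sk$ be the set of $k$-sparse vectors of norm at most $1$, and put $\|v\|_{(k)}=\max_{u\in\Sk}\ip uv$. Let $\Ck$ be the set of vectors $v$ with $\|v_{J^c}\|_1\le3\|v_J\|_1$ for some $J$ of size $k$. Such a vector has $\|v\|_1\le4\sqrt k\|v\|$. Splitting it into blocks of $k$ coordinates, in decreasing order of magnitude, shows that
\begin{equation}\label{eq:shell}
v\in\big(\|v\|+\|v\|_1/\sqrt k\big)\conv\Sk\subseteq5\|v\|\conv\Sk .
\end{equation}

\subsection{Application 1: Sparse Linear Regression with Compressed Features}
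Let $y=X\theta^\star+w$, where $X\in\R^{n\times d}$ is fixed and unknown, $\theta^\star\in\Sk$, and $w\sim N(0,\sigma^2I_n)$. The server sees $X\Psi^\top$, $y$ and $\Psi$. Put $H=X^\top X/n$, and let $\mathcal X(k,\xi,\rho)$ be the class of designs with
\[
v^\top Hv\le1\ \text{ on }\Sk,\qquad v^\top Hv\ge\xi\|v\|^2\ \text{ on }\Ck,\qquad\sr(X)\ge\rho .
\]
The first condition fixes the scale. The second is the RE condition of~\cite{BRT}, which is the usual assumption even without compression. Note that $\rho$ now bounds a stable rank from below, and that $\|H\|$ may be large. Since $\tr H\le d$ and $\|H\|=\tr H/\sr(X)$, we have
\begin{equation}\label{eq:H}
\|H\|\le d/\rho,\qquad\|H\|_F\le d/\sqrt\rho .
\end{equation}

Least squares involves only quadratic statistics, so here we need no assumption on the tails of the rows. The correction also takes a real form. For $r=1$, averaging $\operatorname{Re}\,((a+\ii b)^\top z)^2$ over all $b\perp a$ with $\|b\|=\|a\|$ gives a multiple of $\ip az^2-\|a\|^2\|z\|^2/m$. This is the trace correction of~\cite{SW}. Accordingly, the server computes $H_\Psi=\Psi H\Psi^\top$ from $X\Psi^\top$, forms
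\[
\hat H=\frac{\Psi^\top\big(H_\Psi-\frac{\tr H_\Psi}{m}I_m\big)\Psi}{(m-1)(m+2)},\qquad
\hat\gamma=\frac{\Psi^\top\Psi X^\top y}{mn},
\]
and solves the following convex program, a variant of the Dantzig selector~\cite{CT}:
\[
\hat\theta\in\operatorname{argmin}\big\{\|\theta\|_1:\ \|\hat H\theta-\hat\gamma\|_{(k)}\le\lambda\big\}.
\]

\begin{theorem}\label{thm:reg}
Let $X\in\mathcal X(k,\xi,\rho)$, $m\le d$, $\beta\in(0,1)$ and $q=s+\log(1/\beta)$. Assume that
\[
\Delta:=\frac dm\sqrt{\frac q\rho}\le c\xi ,
\]
and set $\lambda=C\big(\Delta+\sigma\sqrt{qd/mn}\big)$. Then, with probability at least $1-\beta$, we have $v^\top\hat Hv\ge\xi\|v\|^2/2$ on $\Ck$, and
\[
\|\hat\theta-\theta^\star\|\le20\lambda/\xi .
\]
\end{theorem}
\begin{proof}
Since $\xi\le1$ and $m,\rho\le d$, the assumption gives $q\le c^2\rho$ and $m\ge\sqrt{dq}/c\ge q/c^2$. Let $\mathcal N$ be the union of $1/4$-nets of the unit spheres of all $2k$-dimensional coordinate subspaces, chosen with $|\mathcal N|\le e^{Cs}$. For every vector $z$ and symmetric matrix $M$,
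\[
\|z\|_{(k)}\le2\max_{u\in\mathcal N}|\ip uz|,\qquad
\max_{u,v\in\Sk}|u^\top Mv|\le2\max_{u\in\mathcal N}|u^\top Mu| .
\]
Each deviation bound below is taken with failure probability $e^{-C'q}$, with $C'$ large enough for a union bound over $\mathcal N$.

Fix $u\in\mathcal N$. Then $u^\top Hu\le2$, and so $\|Hu\|^2\le2d/\rho$. Put $a=\Psi u$, $G=\Psi(I-uu^\top)$ and $W=aa^\top-\|a\|^2I_m/m$. The matrix $G$ is independent of $a$. Also $\tr W=0$, $\|W\|_F\le\|a\|^2$, and $Wa=(1-1/m)\|a\|^2a$. Substituting $\Psi=au^\top+G$ gives
\[
u^\top\hat Hu=\frac{\tr(WH_\Psi)}{(m-1)(m+2)}
=\frac{\|a\|^4\,u^\top Hu}{m(m+2)}+\frac{2\|a\|^2\,a^\top GHu}{m(m+2)}+\frac{\tr(WGHG^\top)}{(m-1)(m+2)} .
\]
By (F2), $|\|a\|^2/m-1|\le C\sqrt{q/m}\le1$, so the first term is within $C\sqrt{q/m}$ of $u^\top Hu$. Given $a$, the second term is a centered Gaussian variable, and is at most $C\sqrt{q/m}\,\|Hu\|$ in absolute value. The numerator of the third is a Gaussian quadratic form with matrix $W\otimes(I-uu^\top)H(I-uu^\top)$, which has trace zero. By (F2), the third term is at most $C(\sqrt q\|H\|_F+q\|H\|)/m$ in absolute value. By \eqref{eq:H}, all three bounds are $O(\Delta)$. Hence
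\begin{equation}\label{eq:gram}
\max_{u,v\in\Sk}|u^\top(\hat H-H)v|\le C\Delta .
\end{equation}
Together with \eqref{eq:shell} and $\Delta\le c\xi$, this proves the RE bound for $\hat H$.

Next we show that $\theta^\star$ is feasible. With $\gamma=X^\top y/n=H\theta^\star+X^\top w/n$, we have
\[
\hat H\theta^\star-\hat\gamma=(\hat H-H)\theta^\star-X^\top w/n-(\Psi^\top\Psi/m-I)\gamma .
\]
The first term is controlled by \eqref{eq:gram}. Since $X^\top w/n\sim N(0,\sigma^2H/n)$, the second has $\|\cdot\|_{(k)}$-norm at most $C\sigma\sqrt{q/n}$. By (F1) and $q\|H\|\le d$, we also have $\|\gamma\|\le\sqrt{d/\rho}+C\sigma\sqrt{d/n}$. The vector $\gamma$ is independent of $\Psi$, so (F2) bounds the $\|\cdot\|_{(k)}$-norm of the third term by $C\sqrt{q/m}\,\|\gamma\|$. The sum of these bounds is at most $\lambda$.

Consequently $\|\hat\theta\|_1\le\|\theta^\star\|_1$, which places $v=\hat\theta-\theta^\star$ in $\Ck$. By \eqref{eq:shell},
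\[
\xi\|v\|^2/2\le v^\top\hat Hv\le5\|v\|\,\|\hat Hv\|_{(k)}\le10\lambda\|v\| . \qedhere
\]
\end{proof}

The zero estimator has error at most $1$. The next theorem therefore shows that, for constant $\xi$ and $\beta$, we have found the minimax rate.

\begin{theorem}\label{thm:reglower}
Let $k\ge2$, $Cs\le\rho\le c\min\{n,d\}$, $m\le cd$ and $\sigma\ge0$. For every scheme that observes $(X\Phi^\top,y)$, there are $X\in\mathcal X(k,1/25,\rho)$ and $\theta^\star\in\Sk$ such that, with probability at least $1/2$,
\[
\|\hat\theta-\theta^\star\|\ge c\min\left\{1,\ \frac dm\sqrt{\frac s\rho}+\sigma\sqrt{\frac{sd}{mn}}\right\}.
\]
\end{theorem}
\begin{proof}
As in Section~\ref{sec:lower}, assume that $\Phi$ has orthonormal rows. The hypotheses force $d/k$, and hence $s$, to exceed any given constant. By (F5), there is a $1/2$-separated set $\mathcal V$ of $(k-1)$-sparse unit vectors, supported on the last $\lceil d/2\rceil$ coordinates, with $\log|\mathcal V|\ge\max\{cs,7\}$. Apply a uniformly random signed permutation of these coordinates to $\mathcal V$, and draw $j$ uniformly from the remaining coordinates. Put $a=\Phi e_j$ and $b_v=\Phi v$. By Markov's inequality, with probability at least $0.8$,
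\begin{equation}\label{eq:lev}
\|a\|^2\le\frac{30m}d\le\frac12,\qquad\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\|b_v\|^2\le\frac{30m}d .
\end{equation}

Draw $v$ uniformly from $\mathcal V$, and let $Z$ be a standard Gaussian $n_0\times d$ matrix. Let $X$ be $\frac12\sqrt{n/n_0}\,ZM$, padded with zero rows. We use two choices of the parameters, both with $\delta\le1/8$:
\begin{align*}
\text{(I)}\quad&n_0=\lceil30\rho\rceil,&&M=I+\delta ve_j^\top,&&\theta^\star=(e_j-\delta v)/2;\\
\text{(II)}\quad&n_0=n,&&M=I,&&\theta^\star=\delta v .
\end{align*}

\emph{The design is admissible.} The singular values of $M$ lie in $[7/8,9/8]$. For $u\in\Ck$ we have $\|Mu\|_1\le(4+\delta)\sqrt k\|u\|\le5\sqrt k\|Mu\|$. By (F1) and $n_0\ge Cs$, with probability at least $0.99$,
\[
\tfrac12\|Mu\|\le\|ZMu\|/\sqrt{n_0}\le\tfrac32\|Mu\|\qquad\text{for all }u\in\Ck .
\]
Then $\|u\|^2/25\le u^\top Hu\le\|u\|^2$ on $\Ck\supseteq\Sk$. With probability at least $0.99$, we also have $\|Z\|_F^2\ge n_0d/2$ and $\|Z\|^2\le9\max\{n_0,d\}$. Then $\sr(X)\ge(7/9)^2\min\{n_0,d\}/18\ge\rho$.

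\emph{Information in case (I).} Condition on $(\Phi,j,\mathcal V)$ satisfying \eqref{eq:lev}. Here $M\theta^\star=e_j/2$, so the responses do not depend on $v$. Even without noise, a row $z$ of $Z$ reveals only $z_j$ and $\Phi z+\delta\ip vz\,a$. Given $z_j$, the latter is Gaussian with mean $z_ja$ and covariance
\[
\Gamma+\delta(ab_v^\top+b_va^\top),\qquad\text{where }\Gamma=I-(1-\delta^2)aa^\top\succeq I/2 .
\]
Let $t_l$ be the eigenvalues of $\delta\,\Gamma^{-1/2}(ab_v^\top+b_va^\top)\Gamma^{-1/2}$. Then $\sum t_l^2\le16\delta^2\|a\|^2\|b_v\|^2\le1/4$. The relative entropy with respect to $N(z_ja,\Gamma)$, a law that does not involve $v$, is
\[
\tfrac12\sum_l\big(t_l-\log(1+t_l)\big)\le8\delta^2\|a\|^2\|b_v\|^2 .
\]
Summing over the rows and averaging over $v$ gives at most $C\rho\delta^2m^2/d^2$. We take $\delta=c\min\{1,(d/m)\sqrt{s/\rho}\}$.

\emph{Information in case (II).} This case is needed only for $\sigma>0$. A row reveals $\Phi z$ and $\delta\ip vz/2+w_i$. The product of the laws of these two variables does not involve $v$, and the relative entropy with respect to that product is
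\[
-\frac12\log\Big(1-\frac{\delta^2\|b_v\|^2}{\delta^2+4\sigma^2}\Big)\le\frac{\delta^2\|b_v\|^2}{8\sigma^2}.
\]
Summing and averaging gives at most $Cn\delta^2m/(d\sigma^2)$. We take $\delta=c\min\{1,\sigma\sqrt{sd/mn}\}$.

In both cases the average relative entropy is at most $0.1\log|\mathcal V|$, and the possible values of $\theta^\star$ are $\delta/4$-separated. By Fano's inequality (F5), $\|\hat\theta-\theta^\star\|\ge\delta/8$ with conditional probability at least $0.8$. So, with probability at least $0.64-0.02$, the design is admissible and the error is at least $\delta/8$. Since $(X,\theta^\star)$ is independent of $\Phi$ and $w$, some admissible pair has this error with probability at least $1/2$. Choosing the case with the larger $\delta$ completes the proof.
\end{proof}

\subsection{Application 2: Sparse Learning with Any Lipschitz Loss}
We return to independent samples from $\mu\in\PP_\rho$. Let $f(t,y)$ be a loss that is $1$-Lipschitz in $t\in\R$, with $\E f(0,y)^2\le1$. Define the risk $R(\theta)=\E_\mu f(\ip\theta x,y)$.

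\begin{proposition}\label{prop:erm}
(a) Suppose that \eqref{eq:cond} holds with $r=1$ and $q=\lceil k\log(3ed/k\eps)+\log(4/\beta)\rceil$. From $\Psi$ and the compressed sample one can find $\hat\theta\in\Sk$ such that, with probability at least $1-\beta$,
\[
R(\hat\theta)\le\min_{\theta\in\Sk}R(\theta)+C\eps .
\]
In particular, for fixed $\eps$ and $\beta$, it suffices to take $m=O(\sqrt{ds})$ and $n$ polynomial in $d$.

(b) Let $k\ge2$, $s\le cd$ and $\eps\le c$. Suppose that a scheme has this guarantee with $\beta=1/3$, for the absolute loss, on all $\mu\in\PP_d$ with $\E y^2\le1$. Then $m\ge c\sqrt{ds}$, whatever the sample size.
\end{proposition}
\begin{proof}
(a) The set $\Sk$ has an $\eps$-net of size at most $(3ed/k\eps)^k$. Write a net point as $\theta=\|\theta\|u$ with $u$ a unit vector. Then $R(\theta)$ is the value of the query with direction $u$ and function $f(\|\theta\|t,y)$. By Theorem~\ref{thm:main} and a union bound, all these values are estimated to within $\eps$. Output the net point with the smallest estimate. The claim follows because \eqref{eq:sg} makes $R$ a $C$-Lipschitz function.

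(b) We may assume that $m\le cd$. Consider Theorem~\ref{thm:reglower} with $n=d$, $\rho=cd$ and $\sigma=0$. Given an admissible pair $(X,\theta^\star)$, let $x=(\sqrt\rho/d)X^\top g$ with $g\sim N(0,I_n)$, and let the label be $\ip{\theta^\star}x$. This law is in $\PP_d$ by \eqref{eq:H}. Any number of compressed samples from it can be generated from $(X\Phi^\top,X\theta^\star)$. For $\theta\in\Sk$ we have $\theta-\theta^\star\in\Ck$, so
\[
R(\theta)-R(\theta^\star)=\sqrt{2/\pi}\,(\sqrt\rho/d)\,\|X(\theta-\theta^\star)\|\ge c\|\theta-\theta^\star\| .
\]
The scheme therefore estimates $\theta^\star$ with error $C\eps$, with probability at least $2/3$. Theorem~\ref{thm:reglower} gives $\min\{1,\sqrt{ds}/m\}\le C\eps$, which proves (b).
\end{proof}

\begin{remark}
The estimator in (a) searches a net, so, unlike the one in Theorem~\ref{thm:reg}, it is not efficient for large $k$. Its dimension is optimal in $d$ and $k$; we do not claim that it is optimal in $\eps$ for this task.
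\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AKS} M.~Azizyan, A.~Krishnamurthy, and A.~Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898, 2015.
\bibitem{BRT} P.~Bickel, Y.~Ritov, and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37, 2009.
\bibitem{Boas} R.~Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{CL} T.~Cai and M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem{CT} E.~Cand\`es and T.~Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35, 2007.
\bibitem{CFR} J.~Cuesta-Albertos, R.~Fraiman, and T.~Ransford. A sharp form of the Cram\'er--Wold theorem. \emph{J. Theoret. Probab.}, 20, 2007.
\bibitem{DF} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12, 1984.
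\bibitem{DKS} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.}, 1317, 1988.
\bibitem{GBKT} R.~Gribonval, G.~Blanchard, N.~Keriven, and Y.~Traonmilin. Compressive statistical learning with random feature moments. arXiv:1706.07180, 2017.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JL} W.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
\bibitem{Kaban} A.~Kab\'an. New bounds on compressive linear least squares regression. \emph{AISTATS}, 2014.
\bibitem{KR} S.~Kasiviswanathan and M.~Rudelson. Restricted eigenvalue from stable rank with applications to sparse linear regression. \emph{COLT}, 2018. arXiv:1707.08092.
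\bibitem{LP} J.~Lacotte and M.~Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds. arXiv:2012.07054, 2020.
\bibitem{LNW} Y.~Li, H.~Nguyen, and D.~Woodruff. On sketching matrix norms and the top singular vector. \emph{SODA}, 2014.
\bibitem{LW} P.-L.~Loh and M.~Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.}, 40, 2012.
\bibitem{Mai} T.~Mai, A.~Munteanu, C.~Musco, A.~Rao, C.~Schwiegelshohn, and D.~Woodruff. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261, 2023.
\bibitem{MM} O.-A.~Maillard and R.~Munos. Compressed least-squares regression. \emph{NIPS}, 2009.
\bibitem{Massart} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{NS} S.~Novick and L.~Stefanski. Corrected score estimation via complex variable simulation extrapolation. \emph{J. Amer. Statist. Assoc.}, 97, 2002.
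\bibitem{Reeves} G.~Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252, 2016.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{Slawski} M.~Slawski. On principal components regression, random projections, and column subsampling. arXiv:1709.08104, 2017.
\bibitem{Stef} L.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18, 1989.
\bibitem{Sudakov} V.~Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.}, 19, 1978.
\bibitem{SW} W.~Swartworth and D.~Woodruff. Optimal eigenvalue approximation via sketching. \emph{STOC}, 2023. arXiv:2304.09281.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
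\bibitem{WWBS} Y.~Wang, J.~Wang, S.~Balakrishnan, and A.~Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. arXiv:1702.02686, 2017.
\bibitem{Zhang} L.~Zhang, M.~Mahdavi, R.~Jin, T.~Yang, and S.~Zhu. Recovering the optimal solution by dual random projection. \emph{COLT}, 2013.
\end{thebibliography}

\appendix
\section{Additional Preliminaries}\label{app:facts}
\noindent\textbf{(F1) Gaussian Matrices}~\cite{Gordon,Ver}. Let $G$ be a standard Gaussian $p\times p'$ matrix, and let $M$ be fixed. Each of the bounds
\[
s_{\min}(G)\ge\sqrt p-\sqrt{p'}-t,\qquad\|GM\|\le\|M\|_F+(\sqrt p+t)\|M\|
\]
holds with probability at least $1-e^{-t^2/2}$. For a set $T$ of unit vectors, let $w(T)=\E\sup_{z\in T}\ip gz$ with $g$ standard Gaussian. With probability at least $1-2e^{-t^2/2}$,
\[
\sup_{z\in T}\big|\|Gz\|-\sqrt p\big|\le w(T)+1+t.
\]
The unit vectors $z\in\R^d$ with $\|z\|_1\le5\sqrt k$ form a set with $w(T)\le C\sqrt{k\log(ed/k)}$.

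\head{(F2) Hanson--Wright Inequality}~\cite{RV}. For a standard Gaussian vector $g$ and a fixed matrix $M$, with probability at least $1-2e^{-t}$,
\[
|g^\top Mg-\tr M|\le C\big(\sqrt t\|M\|_F+t\|M\|\big).
\]

\head{(F3) Bernstein's Inequality}~\cite{Boas}. If $K\in L_1(\R)$ and $\int K(t)e^{-\ii\omega t}\,dt$ vanishes for $|\omega|>1$, then $\|K'\|_{L_1}\le\|K\|_{L_1}$.

\head{(F4) Hermite Polynomials}~\cite{Janson}. Let $h_l$ be the orthonormal polynomials of $N(0,1)$. Then $e^{\ii\omega t}=e^{-\omega^2/2}\sum_l(\ii\omega)^lh_l(t)/\sqrt{l!}$. If $t,t'$ are jointly Gaussian and standard, with correlation $\varrho$, then $\E[h_l(t)\mid t']=\varrho^lh_l(t')$. A polynomial $p$ of degree at most $P$ satisfies $\|p\|_4\le3^{P/2}\|p\|_2$, and hence $\|p\|_2\le3^P\|p\|_1$ by H\"older's inequality.

\head{(F5) Packings and Fano's Inequality}~\cite{Massart}. If $1\le k'\le d'/4$, there are at least $\exp(ck'\log(d'/k'))$ vectors of weight $k'$ in $\{0,1\}^{d'}$ with pairwise Hamming distances at least $k'/2$. Let $v$ be uniform on a finite set $\mathcal V$, let an observation have law $\mathbb P_v$, and let $\mathbb Q$ be any law. Then every estimator of $v$ errs with probability at least
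\[
1-\frac{\E_v\mathrm{KL}(\mathbb P_v\,\|\,\mathbb Q)+\log2}{\log|\mathcal V|}.
\]

\section{Comparison between Subgaussian and Second Moment Conditions}\label{app:cov}
Theorem~\ref{thm:reg} uses only second moments of the data, while Theorem~\ref{thm:main} assumes subgaussian tails. The next result shows that second moments alone allow almost no compression for Lipschitz queries.

\begin{proposition}
Let $\eps\le1/100$ and $d\ge C$. Suppose that a scheme, given the exact law of $\Phi x$, answers every one-dimensional query to within $\eps/2$ with probability at least $31/32$, whenever $\|\E xx^\top\|\le16$. Then $m\ge d^{1-1000\eps^2}/4$.
\end{proposition}
\begin{proof}
Assume that $m\le d/4$. Draw $d$ points from one of the laws $\mu_\iota$ in the proof of Theorem~\ref{thm:lower}(b), and let $\hat\mu$ be their empirical law. Their joint density with respect to the Gaussian one is at most $2^d$. So (F1) gives $\|\E_{\hat\mu}xx^\top\|\le16$ with probability at least $1-2^de^{-2d}$. The query used in that proof is bounded by $10\eps$. By Chebyshev's inequality, its values under $\hat\mu$ and $\mu_\iota$ differ by at most $\eps/2$ with probability at least $1-400/d$.

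The $d$ compressed points determine the image of $\hat\mu$ under $\Phi$. Running the scheme on this image answers the query for $\mu_\iota$ from $n=d$ samples, with error $\eps$ and failure probability at most $1/16$. The proof of Theorem~\ref{thm:lower}(b) now gives $(d/2m)^{1/(1000\eps^2)}\le2d$, which implies the claim.
\end{proof}
\end{document}
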